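# How Long Can a Hill Plot Be? Sharp Limits to Asymptotic Independence in Spurious Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

He and Zhang (2023) detect spurious factors by turning the scree plot into a Hill plot, whose first $K$ points are asymptotically independent and normal for fixed $K$. We determine how fast $K$ may grow when approximation is measured in total variation. The model consists of $N$ independent $I(d)$ series, $d\ge1$, with identically distributed Gaussian white-noise innovations and length proportional to $N$. The normal approximation holds if and only if $K=o(N^{1/3})$ when $d>1$, and if and only if $K=o(N^{2/5})$ when $d=1$. The Hill estimators are asymptotically independent, with any marginal laws, if and only if $K=o(N^{2/5})$. Some transformation of the scree plot satisfies the three axioms of He and Zhang if and only if $K=o(N^{3/7})$. The Gaussian spatial unit root model has the same thresholds as $d=1$.

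## 1 Introduction

A large panel of independent integrated series has a scree plot that suggests a few dominant factors, although there are none (Onatski and Wang, 2021). Local correlation across units has the same effect (Crump and Gospodinov, 2022). He and Zhang (2023), hereafter HZ, test for this phenomenon by mapping the sample eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ to the Hill plot

$$\widehat\gamma_k=\frac1k\sum_{i=1}^k\log\widehat\lambda_i-\log\widehat\lambda_{k+1},\qquad 1\le k\le K.\tag{1}$$

For fixed $K$, they prove that these statistics are asymptotically independent and normal. They also single out (1) by three axioms for statistics $\zeta_1,\dots,\zeta_K$.

1. **Linearity.** Each $\zeta_k$ is a linear combination of $\log\widehat\lambda_1,\dots,\log\widehat\lambda_{k+1}$.
2. **Scale invariance.** Rescaling the data leaves $\zeta_k$ unchanged.
3. **Independence.** The $\zeta_k$ are asymptotically independent.

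The third axiom makes every further eigenvalue a fresh observation, so one would like to take $K$ large. We find the exact limits of this idea for Gaussian white-noise innovations with scalar covariance. This case belongs to the class of HZ, so the negative results restrict any extension of their theory. We use total variation distance, which is the largest error in the probability of a rejection region.

| Property | Holds if and only if | Obstruction |
|---|---|---|
| Normal approximation of HZ, $d>1$ | $K=o(N^{1/3})$ | Trend in the mean |
| Normal approximation of HZ, $d=1$ | $K=o(N^{2/5})$ | Serial correlation |
| Independence of the Hill estimators | $K=o(N^{2/5})$ | Serial correlation |
| Compatibility of the three axioms | $K=o(N^{3/7})$ | Conditional heteroskedasticity |

Our first contribution is the range of the normal approximation, which is longer at the unit root than at any higher order of integration. Our second is to show that the Hill plot loses independence at $N^{2/5}$, however its points are recentred or rescaled.

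Our third and main contribution is an impossibility theorem. Between $N^{2/5}$ and $N^{3/7}$ the axioms have a solution, but the Hill plot is no longer one. From $N^{3/7}$ onwards they have none. Even subtracting an arbitrary nonlinear function of the preceding points cannot restore independence.

All these results follow from an explicit approximation to the joint density of the leading eigenvalues. Its terms are familiar in fixed dimension, from the moment formulas of Lawley (1956) and the density expansions of Anderson (1965) and Muirhead and Chikuse (1975). Here the dimension is proportional to the sample size, and most of the spectrum is too crowded for those expansions. We avoid expanding the orthogonal integral in the Wishart density. Instead we integrate by parts on the orthogonal group and pass from the score to the density by an isoperimetric inequality.

The joint limit theorems of Zhang, Pan and Gao (2018) and HZ concern a fixed number of eigenvalues. Jirak and Wahl (2023) expand individual eigenvalues at growing indices, and our Lemma 2 uses their contraction argument. Such expansions do not determine the joint law in total variation. Total variation thresholds are known for the *entries* of a white Wishart matrix (Jiang and Li, 2015; Bubeck et al., 2016), including a whole sequence of them (Chételat and Wells, 2019). We know of no earlier sharp thresholds for the joint independence of a growing number of distinct leading eigenvalues.

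Section 2 treats integrated panels and Section 3 the spatial unit root. Section 4 discusses the scope of the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Long Hill Plots Under Time Structure

Let $\mathbf L$ be the lag operator and let $X_1,\dots,X_T\in\mathbb R^N$ be the observations.

**Assumption 2.1.** The order $d\ge1$ is fixed, $N/T\to c\in(0,\infty)$, and $(1-\mathbf L)^d(X_t-X_0)=u_t$. The $u_t$ are i.i.d. $\mathcal N(0,s^2I_N)$ for $t\ge1$, with $s>0$, and vanish for $t\le0$.

Let $L_T$ be the upper shift matrix, $C$ the centering matrix and $\Phi=(I-L_T)^{-d}C$. Denote the eigenvalues of $\Phi'\Phi$ by $\sigma_1^2\ge\sigma_2^2\ge\cdots$, and those of the demeaned sample covariance matrix by $\widehat\lambda_k$. The benchmark $\gamma_k$ is (1) with $\sigma_i^2$ in place of $\widehat\lambda_i$.

Put $n=N$ and $p=T-1$. The rate parameter $\nu$ of HZ equals $n$ here, and their z-scores are

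$$w_k=\sqrt{\frac n2}\sqrt{\frac k{k+1}}\,(\widehat\gamma_k-\gamma_k).$$

For $K<\min(n,p)$, write $w=(w_1,\dots,w_K)'$ and define

$$\begin{aligned}
\mathcal D_1(K)&=\mathrm{TV}\big(w,\mathcal N(0,I_K)\big),\\
\mathcal D_2(K)&=\inf_Q\mathrm{TV}(w,Q),\\
\mathcal D_3(K)&=\inf_{F,Q}\mathrm{TV}\Big(\big(w_k-F_k(w_1,\dots,w_{k-1})\big)_{k\le K},\,Q\Big).
\end{aligned}$$

Here $Q$ ranges over all product probability measures and the $F_k$ over all measurable functions. Both may depend on $N$, $T$ and $d$. We call statistics *asymptotically independent* if their distance from some product law tends to zero.

We say that $\mathcal D_i$ *has threshold* $n^\alpha$ if the following hold:

- $\mathcal D_i(K)\to0$ if and only if $K=o(n^\alpha)$;
- $\mathcal D_i(K)\to1$ whenever $K/n^\alpha\to\infty$.

**Theorem 1.** *Under Assumption 2.1, $\mathcal D_1$ has threshold $n^{1/3}$ if $d>1$, and threshold $n^{2/5}$ if $d=1$.*

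Below the threshold, every rejection region calibrated to independent standard normal z-scores has asymptotically correct size. Far above it, some region has nominal size tending to zero and true size tending to one.

**Theorem 2.** *Under Assumption 2.1, $\mathcal D_2$ has threshold $n^{2/5}$.*

**Theorem 3.** *Under Assumption 2.1, $\mathcal D_3$ has threshold $n^{3/7}$. If $K=o(n^{3/7})$, the $F_k$ can be taken linear and $Q$ Gaussian.*

Any $K$ linearly independent statistics satisfying the first two axioms have the form $\zeta_k=c_k\{w_k-F_k(w_1,\dots,w_{k-1})\}$, with $c_k\ne0$ and $F_k$ affine. Conversely, every statistic of this form satisfies those axioms up to an additive constant. This gives the following corollary.

**Corollary 1.** *Under Assumption 2.1, there exist $K$ linearly independent statistics satisfying all three axioms if and only if $K=o(N^{3/7})$.*

We now state the approximation behind these theorems. Put $\tau_k=\sigma_k^2$ and $D=\operatorname{diag}(\tau_1,\dots,\tau_p)$. Up to a common factor, the nonzero $\widehat\lambda_k$ are distributed as the nonzero eigenvalues $\lambda_k$ of

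$$M=n^{-1}D^{1/2}G'GD^{1/2},\tag{2}$$

where $G$ is an $n\times p$ standard Gaussian matrix. Let $m=K+1$ and

$$\kappa=\sqrt{2/n},\qquad z_k=\kappa^{-1}\log(\lambda_k/\tau_k),\qquad z=(z_1,\dots,z_m)'.$$

Then $w=Hz$, where $H$ has the Helmert rows

$$h_k'=(1,\dots,1,-k,0,\dots,0)/\sqrt{k(k+1)},$$

with $k$ ones. These rows form an orthonormal basis of the complement of the constant vector.

Let $f(x)=1/(e^x-1)$ and $\omega_{kj}=\log(\tau_k/\tau_j)$, and define

$$g_k=\sum_{j\le p,\,j\ne k}f(\omega_{kj}),\qquad r_k=\frac1n\sum_{j\le2m,\,j\ne k}\frac{\tau_k^2\tau_j}{(\tau_k-\tau_j)^3},\qquad\beta_k=\frac\kappa2(g_k-r_k),$$

$$b_{kj}=-\frac{\kappa^2}2f'(\omega_{kj}),\qquad t_{kj}=\frac{\kappa^3}{12}f''(\omega_{kj}).$$

The $b_{kj}$ are symmetric and the $t_{kj}$ are antisymmetric. Let $\psi(x)=x^3$ for $|x|\le4\log n$, extended as a $C^2$ function with constant second derivative on each side. Define the symmetric matrix $B$ and the functions $U,V$ on $\mathbb R^m$ by

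$$z'Bz=\sum_{j<k\le m}b_{jk}(z_j-z_k)^2,\qquad U(z)=\sum_{j<k\le m}t_{jk}\psi(z_j-z_k),$$

$$V(z)=\tfrac12\|z\|^2-\beta'z+\tfrac12z'Bz-U(z).\tag{3}$$

**Theorem 4.** *Suppose Assumption 2.1 holds and $n^{1/4}\le m=O(n^{3/7})$. Let $P^*$ have density proportional to $e^{-V}$. Then $\mathrm{TV}(z,P^*)\to0$.*

With $\epsilon=m/\sqrt n$, the three corrections in (3) have typical size $\epsilon$, $\epsilon^2$ and $\epsilon^3$ per coordinate, except that the first is negligible when $d=1$. The thresholds are the points at which $m\epsilon^2$, $m\epsilon^4$ and $m\epsilon^6$ reach order one.

## 3 Long Hill Plots Under Cross-Sectional Structure

HZ also apply the Hill plot to the local correlation model of Crump and Gospodinov (2022). Their test for bond returns takes the spatial unit root as its benchmark.

**Assumption 3.1.** We have $N/T\to c\in(0,\infty)$ and $X_{t,i}=\sum_{j\le i}e_{t,j}$, where the $e_{t,j}$ are i.i.d. $\mathcal N(0,s^2)$.

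Now set $n=T-1$ and $p=N$, and let $\sigma_k^2$ be the eigenvalues of the matrix $(\min(i,j))_{i,j\le N}$. All other definitions are unchanged.

**Theorem 5.** *Under Assumption 3.1, the conclusions of Theorems 1–4 and Corollary 1 hold as for $d=1$.*

## 4 Discussions

### 4.1 Why the Unit Root Is Special

The term $g_k$ is Lawley's bias. It measures the net repulsion of the $k$-th eigenvalue by all the others. Under the quadratic decay of a unit root spectrum, the forces from above and below cancel to leading order. Under faster decay they do not.

This agrees qualitatively with the simulations of HZ, where rejection rates for long plots rise with $d$ and those for the spatial model are stable. We make no claim about their finite samples.

### 4.2 What the Theorems Do Not Say

The failures concern the joint law. By Lemma 2, for $m=O(n^{3/7})$ all coordinates of $z$ are uniformly close to independent standardized chi-square variables. The discrepancy appears only when evidence is accumulated over $k$. In particular, we do not claim that the maximum t-test of HZ is oversized at these thresholds.

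The positive halves of the theorems are proved only under Assumption 2.1 or 3.1. We leave their extension to general cross-sectional covariances and non-Gaussian innovations open.

## 5 Conclusion

In the Gaussian white-noise models studied here, the Hill plot supplies independent observations only up to length $o(N^{2/5})$. A different linear transformation extends this to $o(N^{3/7})$, and no transformation obeying the axioms goes further.

## A Proofs from Section 2

Throughout, $n^{1/4}\le m=O(n^{3/7})$, so that $\epsilon=m/\sqrt n=O(n^{-1/14})$. Inequalities are for large $n$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and $c$, and $\widetilde O$ also hides powers of $\log n$. We first state four lemmas, whose proofs are in Appendix C.

**Lemma 1.**

(i) *For $n^{1/5}\le k\le p$, we have $\tau_k\asymp(p/k)^{2d}$. Uniformly for $n^{1/5}\le k\le n^{1/2}$, we have $\tau_k=(1+o(1))(p/\pi k)^{2d}$.*

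(ii) *For $k\le4m$, we have $\omega_{k,k+1}\gtrsim1/m$.*

It follows that, for $k\le2m$ and $j\ne k$,

$$\frac{\tau_j}{|\tau_j-\tau_k|}\lesssim\begin{cases}m/|j-k|,&j\le4m,\\ m^2/j^2,&j>4m,\end{cases}\qquad\frac{\tau_j\tau_k}{(\tau_j-\tau_k)^2}\lesssim\frac{m^2}{(j-k)^2}.\tag{4}$$

Since $|f^{(i)}(x)|\lesssim|x|^{-1-i}$ for $1\le i\le3$, we obtain, for $j,k\le m$,

$$0<b_{jk}\lesssim\frac{\epsilon^2}{(j-k)^2},\qquad|t_{jk}|\lesssim\frac{\epsilon^3}{|j-k|^3},\qquad\kappa|r_k|\lesssim\epsilon^3,\qquad|\beta_k|=\widetilde O(\epsilon).\tag{5}$$

Hence the absolute row sums of $B$ are $O(\epsilon^2)$. In operator norm, $\|\nabla^2U\|=\widetilde O(\epsilon^3)$ and $\|\nabla^2V-I\|\lesssim\epsilon^2$.

We use two standard inequalities for a probability density $\pi\propto e^{-V}$ with $\nabla^2V\succeq I/2$. The first is the Poincaré inequality $\operatorname{var}\varphi\le2\,\mathbb E\|\nabla\varphi\|^2$. It also bounds the fourth central moments of 1-Lipschitz functions.

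The second is the Cheeger inequality $\mathbb E|\varphi-\mathbb E\varphi|\lesssim\mathbb E\|\nabla\varphi\|$, whose constant does not depend on the dimension (Bakry and Ledoux, 1996). For an integrable $q\ge0$ with a weak gradient, taking $\varphi=q/\pi$ gives

$$\int\Big|q-\pi\int q\Big|\lesssim\int\|\nabla q+q\nabla V\|.\tag{6}$$

Write $E=G'G/n-I$ and $M=O\operatorname{diag}(\lambda_1,\dots,\lambda_p)O'$, with $O$ orthogonal.

**Lemma 2.** *There is an event $\mathcal E$, whose complement has probability smaller than every power of $n$, on which $\max_{i,j}|E_{ij}|\le n^{-1/2}\log n$ and the following hold for distinct $j,k\le2m$.*

(i) *$z_k=\sqrt{n/2}\,E_{kk}+\widetilde O(\epsilon)$. In particular, $|z_k|\le\log n$.*

(ii) *$1-O_{kk}^2=\widetilde O(\epsilon^2)$ and $O_{kj}^2=\tau_j\tau_k(\tau_j-\tau_k)^{-2}\{E_{kj}^2+\widetilde O(\epsilon/n)\}$.*

(iii) *$|\lambda_i/\tau_i-1|\lesssim\sqrt{i/n}$ for all $i>2m$.*

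**Lemma 3.** *Let $g=(g_1,\dots,g_m)'$. If $d=1$, then $\max_k|g_k|\le1$. If $d>1$, then $\|Hg\|\asymp m^{3/2}$.*

**Lemma 4.** *Let $w=Hz$ with $z\sim P^*$. Let $\mu_k$ and $v_k$ be the conditional mean and variance of $w_k$ given $w_1,\dots,w_{k-1}$. There is a set $\mathcal K$ of at least $m/4$ indices such that, for every fixed $\eta>0$, uniformly in $k\in\mathcal K$ and $y\in\mathbb R$,*

$$\mathbb P(|\mu_k-y|\le\eta\epsilon^2)+\mathbb P(|v_k-y|\le\eta\epsilon^3)\lesssim\eta+o(1).$$

### Proof of Theorem 4

*Step 1: the score.* Let $\bar p=\min(n,p)$, so that $\lambda_j=0$ for $j>\bar p$. Choose the signs of the eigenvectors and the basis of the null space uniformly at random. Put $Y=O'D^{-1}O$. With respect to Lebesgue measure on $\lambda_1>\dots>\lambda_{\bar p}>0$ and Haar measure, $(\lambda,O)$ has density proportional to

$$\prod_{i\le\bar p}\lambda_i^{(|n-p|-1)/2}\prod_{i<j\le\bar p}(\lambda_i-\lambda_j)\,\exp\Big(-\frac n2\sum_i\lambda_iY_{ii}\Big);\tag{7}$$

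see Muirhead (1982, Chapter 3), and Uhlig (1994) for $n<p$. After changing variables to $\log\lambda_i$, the derivative of the log density in the $k$-th variable is

$$S_k=\frac{n+p-1}2+\sum_{j\ne k}\frac{\lambda_j}{\lambda_k-\lambda_j}-\frac n2\lambda_kY_{kk}.$$

Sums over $j\ne k$ run up to $p$.

Let $\chi=\prod_{k\le m+1}\chi_0(z_k/\log n)$, where $0\le\chi_0\le1$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\chi=1$ on $\mathcal E$. On the support of $\chi$, Lemma 1 gives $|\lambda_k-\lambda_j|\gtrsim\lambda_k/m$ for $k\le m$ and $j\ne k$. Integration by parts therefore has no boundary terms. For smooth, compactly supported $\varphi$ and $k\le m$,

$$\mathbb E[\chi\,\partial_k\varphi(z)]=-\mathbb E[\varphi(z)(\partial_k\chi+\kappa\chi S_k)].\tag{8}$$

Write $\xi\simeq\xi'$ if $\mathbb E\big[\chi\,|\mathbb E(\xi-\xi'\mid\lambda)|\big]$ is smaller than every power of $n$. On the support of $\chi$, all variables below have second moments bounded by a power of $n$, because $\tau_1/\tau_p\lesssim n^{2d}$. Their values outside $\mathcal E$ are thus irrelevant for $\simeq$.

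*Step 2: rotating the eigenvectors.* Let $o_j$ be the columns of $O$. Consider the infinitesimal rotation with $\dot o_k=o_j$ and $\dot o_j=-o_k$. It preserves Haar measure and changes the exponent in (7) at rate $-n(\lambda_k-\lambda_j)Y_{kj}$. Hence, for smooth $\varphi(O)$,

$$\mathbb E(\dot\varphi\mid\lambda)=n(\lambda_k-\lambda_j)\,\mathbb E(\varphi Y_{kj}\mid\lambda).$$

Take $\varphi=O_{kj}\vartheta(O_{kk})$, where $\vartheta$ is smooth and equals $1/x$ for $|x|\ge1/2$. On $\mathcal E$ we have $\dot\varphi=-1-O_{kj}^2/O_{kk}^2$. Moreover, $OY=D^{-1}O$ gives

$$\sum_{j\ne k}O_{kj}Y_{kj}=O_{kk}(\tau_k^{-1}-Y_{kk}).$$

Dividing by $\lambda_k-\lambda_j$ and summing over $j$ yields

$$n\lambda_kY_{kk}\simeq\frac{n\lambda_k}{\tau_k}+\sum_{j\ne k}\frac{\lambda_k}{\lambda_k-\lambda_j}+R_k,\qquad R_k=1_{\mathcal E}\sum_{j\ne k}\frac{\lambda_k}{\lambda_k-\lambda_j}\frac{O_{kj}^2}{O_{kk}^2}.$$

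The terms of order $p$ now cancel in the score:

$$S_k\simeq\frac n2\Big(1-\frac{\lambda_k}{\tau_k}\Big)+\frac12\sum_{j\ne k}\frac{\lambda_j}{\lambda_k-\lambda_j}-\frac12R_k.\tag{9}$$

*Step 3: rotating the coordinates.* On $\mathcal E$ we have $\lambda_{2m}/\lambda_m$ bounded away from one. The terms $j>2m$ therefore contribute $O(1-O_{kk}^2)=\widetilde O(\epsilon^2)$ to $R_k$. By Lemma 2 and (4), on $\mathcal E$,

$$R_k=\sum_{j\le2m,\,j\ne k}\frac{\tau_k^2\tau_j}{(\tau_k-\tau_j)^3}E_{kj}^2+\widetilde O(\epsilon m^3/n+\epsilon^2).$$

Now rotate rows $k$ and $j$ of $O$. This gives $\dot M_{kj}=M_{jj}-M_{kk}$, and the exponent in (7) changes at rate $-nM_{kj}(\tau_k^{-1}-\tau_j^{-1})$. Integrating by parts with $\varphi=M_{kj}$ gives

$$\mathbb E(E_{kj}^2\mid\lambda)=\mathbb E\Big(\frac{M_{jj}-M_{kk}}{n(\tau_j-\tau_k)}\,\Big|\,\lambda\Big).$$

On $\mathcal E$, the ratio on the right equals $(1+\widetilde O(\epsilon))/n$. Thus, up to $\simeq$, we may replace $\kappa R_k$ by a variable equal on $\mathcal E$ to $\kappa r_k+\widetilde O(\epsilon^4+n^{-1/2})$.

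*Step 4: expansion.* Multiply (9) by $\kappa$ and work on $\mathcal E$. The first term becomes $-z_k+\widetilde O(n^{-1/2})$. For $j\le2m$, the summand in (9) is $f(\omega_{kj}+\kappa(z_k-z_j))$. We split the sum into three ranges.

- For $j\le m$, expand to second order. This produces the terms $\kappa f(\omega_{kj})/2$, together with $-(Bz)_k+\partial_kU(z)$ and a total error $\widetilde O(\epsilon^4)$.
- For $m<j\le2m$, replace the summand by $f(\omega_{kj})$. The total error is $\widetilde O(\epsilon^2/(m+1-k))$.
- For $j>2m$, make the same replacement. By Lemma 2(iii), the total error is at most of order $\kappa\sum_{j>2m}(m/j)^2\sqrt{j/n}\lesssim\epsilon^2/\sqrt m$.

So $\kappa S_k\simeq-\partial_kV(z)+e_k$, where the $e_k$ vanish outside $\mathcal E$ and

$$\Big(\sum_{k\le m}e_k^2\Big)^{1/2}=\widetilde O\big(\sqrt m\,\epsilon^4+\epsilon^2+\sqrt{m/n}\big)=\widetilde O(n^{-1/14}).$$

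Let $q$ be the density of the measure $\mathbb E[\chi1\{z\in\cdot\}]$, whose mass tends to one. The derivative $\partial_k\chi$ is bounded and vanishes on $\mathcal E$. By (8), $q$ has a weak gradient and $\int\|\nabla q+q\nabla V\|\to0$. Inequality (6) completes the proof. □

### Proof of Theorems 1–3

Each $\mathcal D_i(K)$ is nondecreasing in $K$, since dropping the last coordinate preserves each class of approximations. We may therefore assume $m\ge n^{1/4}$ for sufficiency. For the negative statements, it is enough to take $K=\lfloor xn^\alpha\rfloor$ with $x>0$ fixed. We must then show that $\liminf_n\mathcal D_i(K)$ is positive and tends to one as $x\to\infty$.

*Sufficiency in Theorems 2 and 3.* Let

$$P_1=\mathcal N(\beta,I),\qquad P_2=\mathcal N\big((I+B)^{-1}\beta,(I+B)^{-1}\big).$$

By (5), all coordinates have mean $o(1)$ and variance at most one under both laws. Since $|\psi'(x)|\le3x^2$, (5) and (6) give

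$$\mathrm{TV}(P^*,P_1)\lesssim\mathbb E_{P_1}\|Bz-\nabla U\|\lesssim\sqrt m\,\epsilon^2=(m^5/n^2)^{1/2},$$

$$\mathrm{TV}(P^*,P_2)\lesssim\mathbb E_{P_2}\|\nabla U\|\lesssim\sqrt m\,\epsilon^3=(m^7/n^3)^{1/2}.$$

Under $P_1$, the vector $w$ has the product law $\mathcal N(H\beta,I_K)$. Under $P_2$ it is Gaussian, so subtracting from each $w_k$ its linear regression on the preceding coordinates leaves independent Gaussian variables. Theorem 4 now gives both sufficiency statements.

*Theorem 1.* If $m=o(n^{2/5})$, the first bound and (5) yield

$$\mathcal D_1(K)=\mathrm{TV}\big(\mathcal N(\kappa Hg/2,I_K),\mathcal N(0,I_K)\big)+o(1).$$

The distance on the right increases from zero to one with $\kappa\|Hg\|$. For $d>1$, Lemma 3 gives $\kappa\|Hg\|\asymp(m^3/n)^{1/2}$, which proves the theorem. For $d=1$, it gives $\kappa\|Hg\|\to0$, which proves sufficiency. The negative statements for $d=1$ follow from $\mathcal D_1\ge\mathcal D_2$ and the next step.

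*Necessity in Theorems 2 and 3.* Let $i\in\{2,3\}$ and $K=\lfloor xn^{i/(2i+1)}\rfloor$, so that $m\epsilon^{2i}\to x^{2i+1}$. By Theorem 4 we may take $z\sim P^*$. We use the conditional Hellinger argument of Kabanov, Liptser and Shiryaev (1977).

Fix $F$ and $Q$, with $F=0$ when $i=2$. Let $\pi_k$ be the conditional density of $w_k$ given its past. Let $q_k$ be the density of the absolutely continuous part of the $k$-th marginal of $Q$, translated by $F_k$. If some $q_k$ vanishes identically, the distance is one. Otherwise define

$$\delta_k=1-\int\sqrt{\pi_kq_k}\ \ge\ \tfrac12\|\sqrt{\pi_k}-\sqrt{q_k}\|_2^2,\qquad\Lambda=\prod_{k\le K}\frac{q_k(w_k)}{\pi_k(w_k)}.$$

The map $w\mapsto(w_k-F_k)_k$ is a bijection preserving Lebesgue measure. The distance under study is therefore $1-\mathbb E\min(1,\Lambda)$.

Suppose two pasts both have $\delta_k\le\delta$, with $\delta$ small. Their conditional densities $\pi,\widetilde\pi$ satisfy $\|\sqrt\pi-\sqrt{\widetilde\pi}\|_2\lesssim\sqrt\delta$ after a translation, and no translation is needed when $F=0$. Both have bounded fourth central moments, by the conditional Poincaré inequality. Apply

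$$\Big|\int\varphi(\pi-\widetilde\pi)\Big|\le\|\sqrt\pi-\sqrt{\widetilde\pi}\|_2\Big(2\int\varphi^2(\pi+\widetilde\pi)\Big)^{1/2}$$

first to the variable centred at the mean of $\pi$, and then to its square. It shows that the two variances differ by $O(\sqrt\delta)$. When $F=0$, so do the two means.

Lemma 4 therefore gives a constant $c_1>0$ such that

$$\mathbb P(\delta_k\le c_1\eta^2\epsilon^{2i})\lesssim\eta+o(1),\qquad k\in\mathcal K,$$

uniformly in $F$ and $Q$. By Markov's inequality, this event occurs for at most half of $\mathcal K$, except with probability $O(\eta)+o(1)$. With $A=c_1\eta^2x^{2i+1}/9$, we obtain

$$\mathbb P\Big(\sum_k\delta_k<A\Big)\lesssim\eta+o(1).\tag{10}$$

Successive conditioning shows that $\sqrt\Lambda/\prod_k(1-\delta_k)$ has mean one. Hence

$$\mathbb E\Big[\sqrt\Lambda\,\exp\Big(\sum_k\delta_k\Big)\Big]\le1.\tag{11}$$

Combining (10) and (11) gives $\mathbb E\min(1,\Lambda)\le O(\eta)+e^{-A}+o(1)$. Taking $\eta=1/x$ shows that $\liminf_n\mathcal D_i(K)\to1$ as $x\to\infty$.

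Finally, fix any $x>0$ and choose $\eta$ so that the probability in (10) is at most $1/2$. If the distance tended to zero along a subsequence, then $\Lambda\to1$ in probability. The left side of (11) would have lower limit at least $(1+e^A)/2>1$, a contradiction. □

## B Proofs from Section 3

**Proof of Theorem 5.** Demeaning leaves a Wishart matrix with $n=T-1$ degrees of freedom, so (2) holds. The population eigenvalues are

$$\tau_k=\frac1{2-2y_k},\qquad y_k=\cos\frac{(2k-1)\pi}{2N+1}.$$

Both parts of Lemma 1 with $d=1$ follow directly from this formula.

The $y_k$ are the zeros of the Chebyshev polynomial $P$ of the third kind and degree $N$. Its differential equation gives $(1-y^2)P''=(2y-1)P'$ at every zero. Therefore

$$g_k=(1-y_k)\sum_{j\ne k}\frac1{y_k-y_j}=(1-y_k)\frac{P''(y_k)}{2P'(y_k)}=\frac{2y_k-1}{2(1+y_k)},\tag{12}$$

and $|g_k|\le1$ for $k\le m$. This is Lemma 3. All other arguments use only (2), $p\asymp n$ and these two lemmas. □

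## C Proofs of Lemmas 1–4

### C.1 Proof of Lemma 1

Notation in this subsection is local. Index time by $0,\dots,T-1$. Let $S=L_T'$, $\Delta=I-S$ and $A=\Delta^{-d}$, so that the $\sigma_k$ are the singular values of $CA$. A lower triangular Toeplitz matrix has norm at most the supremum of its symbol on the unit disc.

*Part (i).* Write $(1-z)^d=\sum_\ell a_\ell z^\ell$ and $h(\ell)=\sum_{i\ge0}a_{\ell+iT}$. The circulant $\Delta_\circ$ with first column $(h(t))_t$ has $k$-th smallest singular value $(2\sin(\pi\lfloor k/2\rfloor/T))^d$. The $(t,s)$ entry of $\Delta_\circ-\Delta^d$ is $h(t+T-s)$.

The $q$-th differences of $a_\ell$ are coefficients of $(1-z)^{d+q}$ and are $O(\ell^{-1-d-q})$. The $q$-th differences of $h$ are thus $O(\ell^{-q})$.

Partition the rows into $O(T^{1/10}\log T)$ intervals, each either a single row or of length at most $T^{-1/10}$ times its left endpoint. On each interval, Newton's forward formula approximates every column by a polynomial of degree less than $q$, with error $O(T^{-q/10})$. For a large fixed $q$, the matrix $\Delta_\circ-\Delta^d$ is therefore within $T^{-d-1}$ in norm of a matrix of rank at most $R=O(T^{1/10}\log T)$.

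Since $A-CA$ has rank one, Weyl's inequalities give

$$\sigma_k^{-1}=(1+o(1))\big(2\sin(\pi k/2T)\big)^d,\qquad n^{1/5}\le k\le T-2R-2.$$

For the remaining $k\le T-1$, use monotonicity and $\sigma_k\ge\|\Delta^d\|^{-1}\ge2^{-d}$.

*Part (ii).* We use a discrete dilation identity. The idea of separating eigenvalues by a Pohozaev identity comes from Fall et al. (2023) and Kwaśnicki (2023), who treat the fractional Laplacian.

First we show that, for every vector $v$ and integer $r\ge1$,

$$\|\Delta Av\|\lesssim r^{-1}\|CAv\|+r^{d-1}\|v\|.\tag{13}$$

Put $x=Av$, $y=\Delta x$, $q=\lceil d\rceil$ and $J=(I+S+\dots+S^{r-1})/r$. The symbol of $J$ satisfies $|1-J(z)|\le\min(2,r|1-z|)$. Hence $\|(I-J)^qy\|\lesssim r^{d-1}\|v\|$.

The vector $y-(I-J)^qy$ is a polynomial of degree $q-1$ in $J$ applied to $Jy$. For $t\ge r$ we have $(Jy)_t=(x_t-x_{t-r})/r$, which is unaffected by demeaning. So the coordinates $t\ge qr$ of that vector have norm $O(\|Cx\|/r)$.

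The first $qr$ coordinates of $y$ involve only the first $qr$ coefficients of $(1-z)^{1-d}$, whose absolute sum is $O(r^{d-1})$. This proves (13).

Choose orthonormal singular vectors with $CAv_k=\sigma_ku_k$ and $A'u_k=\sigma_kv_k$. For $k\le4m+1$, part (i) gives $\sigma_k^{-1/d}\lesssim m/T$. Apply (13) and its time reversal with $r=\lceil\sigma_k^{1/d}\rceil$:

$$\|\Delta Av_k\|\lesssim\sigma_km/T,\qquad\|\Delta'v_k\|\lesssim m/T.\tag{14}$$

Thus the successive differences of $u_k$ and $v_k$ have norm $O(m/T)$. The last coordinate of $v_k$ is also $O(m/T)$.

Define $(\Theta x)_t=t(x_t-x_{t-1})$. This operator annihilates constants. Differentiating generating functions and summing by parts give

$$\Theta A=A\Theta+d(A-\Delta A),$$

$$x'\Theta y+y'\Theta x=Tx_{T-1}y_{T-1}-x'y+\sum_tt(\Delta x)_t(\Delta y)_t.$$

Let $\alpha_{jk}=v_j'\Theta v_k$, so that $|\alpha_{jk}|\lesssim m$ by (14). Let $\ell_k$ be $\sqrt T$ times the last coordinate of $u_k$. As $m^2/T\to0$, the two identities and (14) yield, uniformly for $j,k\le4m+1$,

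$$\begin{aligned}
u_j'\Theta u_k&=(\sigma_j/\sigma_k)\alpha_{jk}+d\,1_{j=k}+o(1),\\
\alpha_{jk}+\alpha_{kj}&=-1_{j=k}+o(1),\\
u_j'\Theta u_k+u_k'\Theta u_j&=\ell_j\ell_k-1_{j=k}+o(1).
\end{aligned}$$

Taking $j=k$ gives $\ell_k^2=2d+o(1)$. Now take $j=k+1$ and suppose $\sigma_k/\sigma_j\le2$, since otherwise there is nothing to prove. Then

$$2d+o(1)=\Big(\frac{\sigma_k}{\sigma_j}-\frac{\sigma_j}{\sigma_k}\Big)|\alpha_{jk}|\lesssim m\Big(\frac{\sigma_k}{\sigma_j}-1\Big).\qquad\square$$

### C.2 Proof of Lemma 2

The bound $\max|E_{ij}|\le e_n:=n^{-1/2}\log n$ follows from Bernstein's inequality and a union bound. Assume that it holds.

Let $(\lambda,o)$ be an eigenpair of $D+aD^{1/2}ED^{1/2}$, where $0\le a\le1$, and put $x=D^{1/2}o$. Then

$$(\lambda-\tau_i)x_i=a\tau_i(Ex)_i,\qquad\text{so}\qquad|x_i|\le\frac{e_n\tau_i}{|\lambda-\tau_i|}\|x\|_1.\tag{15}$$

Suppose $|\log(\lambda/\tau_k)|=c_2/m$ for some $k\le2m$, with $c_2$ a small constant. Summing (15) and using (4) would give $1\lesssim e_nm\log m=o(1)$. No eigenvalue crosses these points as $a$ moves from zero to one. Hence $|\log(\lambda_k/\tau_k)|<c_2/m$.

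Take $a=1$ and $\lambda=\lambda_k$. Summing (15) over $i\ne k$ gives $\sum_{i\ne k}|x_i|=\widetilde O(\epsilon)|x_k|$. Therefore

$$(Ex)_i=\{E_{ik}+\widetilde O(\epsilon/\sqrt n)\}x_k\quad\text{for every }i.$$

The equation with $i=k$ proves (i). It also gives $\lambda_k-\tau_i=(\tau_k-\tau_i)(1+\widetilde O(\epsilon))$ for $i\ne k$. The other equations then become

$$O_{ik}=\frac{\sqrt{\tau_i\tau_k}}{\tau_k-\tau_i}\{E_{ik}+\widetilde O(\epsilon/\sqrt n)\}O_{kk}.$$

Squaring and summing with (4) gives the first claim of (ii). Applying the formula to column $j$ gives the second.

For (iii), Cauchy interlacing gives

$$\tau_is_{\min}^2(G_{\le i})\le n\lambda_i\le\|G_{\ge i}D_{\ge i}^{1/2}\|^2,$$

where the subscripts select columns and the lower bound is used for $i\le n$. With probability at least $1-e^{-i/2}$, we have $s_{\min}(G_{\le i})\ge\sqrt n-2\sqrt i$ (Davidson and Szarek, 2001).

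Gordon's (1985) inequality and Gaussian concentration give, with the same probability,

$$\|G_{\ge i}D_{\ge i}^{1/2}\|\le\sqrt{n\tau_i}+\Big(\sum_{j\ge i}\tau_j\Big)^{1/2}+\sqrt{i\tau_i}.$$

By Lemma 1, $\sum_{j\ge i}\tau_j\lesssim i\tau_i$. For $i>n$ the lower bound in (iii) is trivial. A union bound over $i>2m$ completes the proof. □

### C.3 Proof of Lemma 3

For $d=1$, the matrix $\Phi'\Phi$ is the pseudoinverse of the Laplacian of a path. Hence $\tau_k=1/(2-2y_k)$ with $y_k=\cos(k\pi/T)$. These $y_k$ are the zeros of the Chebyshev polynomial $P$ of the second kind, at which $(1-y^2)P''=3yP'$. As in (12), $g_k=3y_k/(2+2y_k)$, which lies in $(0,1)$ for $k\le m$.

Let $d>1$. Hilbert's inequality (Montgomery and Vaughan, 1974) states that, for real points $x_j$ separated by at least $\delta$, the matrix with off-diagonal entries $1/(x_k-x_j)$ and zero diagonal has norm at most $\pi/\delta$. By Lemma 1, the matrix $(1/\omega_{kj})_{j,k\le2m}$ thus has norm $O(m)$. The function $f(x)-1/x$ is bounded, and the terms $j>2m$ contribute $O(m)$ to $g_k$. Hence $\|Hg\|\le\|g\|\lesssim m^{3/2}$.

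For the lower bound, let $m/3\le h\le m$. Since $f(x)+f(-x)=-1$,

$$\sum_{k\le h}g_k=-\binom h2+\sum_{k\le h<j}f(\omega_{kj})=\Big(I_d-\frac12+o(1)\Big)h^2,$$

where

$$I_d=\int_0^1\!\!\int_1^\infty\frac{dy\,dx}{(y/x)^{2d}-1}=\frac12\int_1^\infty\frac{1-s^{-2}}{s^{2d}-1}\,ds.$$

The limit follows from Lemma 1(i), with domination supplied by (4). We have $I_1=1/2$, and $I_d$ is strictly decreasing in $d$.

Let $h=\lfloor m/2\rfloor$. Let $a\in\mathbb R^m$ have $h$ entries $+1$, then $h$ entries $-1$, and zero in any remaining position. Then $a'g=(1-2I_d+o(1))h^2$. As $a$ is orthogonal to the constants, $\|Hg\|\ge|a'g|/\|a\|\gtrsim m^{3/2}$. □

### C.4 Proof of Lemma 4

Both $z'Bz$ and $U(z)$ depend only on differences of coordinates. Therefore $w$ has density proportional to $e^{-W}$, where

$$W(w)=\tfrac12\|w\|^2+\Gamma(w),\qquad\Gamma(w)=-(H\beta)'w+\tfrac12w'\widetilde Bw-\widetilde U(w),$$

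with $\widetilde B=HBH'$ and $\widetilde U(w)=U(H'w)$. We have $\|\nabla^2\Gamma\|\lesssim\epsilon^2$ and $\|\nabla^2\widetilde U\|=\widetilde O(\epsilon^3)$.

Let $\mathbb E_k$ denote conditional expectation given $w_1,\dots,w_{k-1}$, and let $J=\{k,\dots,K\}$. The Poincaré inequality holds both conditionally and unconditionally. For a direction $u$ supported on $J$,

$$\mathbb E_k[\varphi\,\partial_uW]=\mathbb E_k[\partial_u\varphi].\tag{16}$$

Below, $e_k$ is a coordinate vector. The symbols $O_2$ and $o_2$ bound $L^2$ norms, uniformly for $m/2\le k\le K$.

*Linear functions.* For $\theta\in\mathbb R^K$, let $\theta_J$ be its restriction to $J$. Equation (16) with $\varphi=1$ gives $\mathbb E_k[\theta_J'w]=-\mathbb E_k[\partial_{\theta_J}\Gamma]$. The function $\partial_{\theta_J}\Gamma$ has Lipschitz constant $O(\epsilon^2\|\theta\|)$. By the Jensen and Poincaré inequalities,

$$\mathbb E_k[\theta'w]=\text{const}+\sum_{i<k}\theta_iw_i+O_2(\epsilon^2\|\theta\|).\tag{17}$$

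*The conditional mean.* We have $\mu_k=-\mathbb E_k[\partial_k\Gamma]$, and $\partial_k\widetilde U$ has standard deviation $\widetilde O(\epsilon^3)$. Applying (17) to the $k$-th row of $\widetilde B$ gives

$$\mu_k=\text{const}-\sum_{i<k}\widetilde B_{ki}w_i+o_2(\epsilon^2).\tag{18}$$

*The conditional variance.* Let $u=(I+\widetilde B_{JJ})^{-1}e_k$, extended by zero, so that $\|u-e_k\|\lesssim\epsilon^2$. Up to a function of the past, $\partial_uW$ equals $w_k-\partial_u\widetilde U$.

Apply (16) in direction $u$ with $\varphi=w_k-\mu_k$. Then apply it in direction $e_k$ with $\varphi=\partial_u\widetilde U-\mathbb E_k\partial_u\widetilde U$. This gives

$$\begin{aligned}
v_k&=u_k+\operatorname{cov}_k(w_k,\partial_u\widetilde U)\\
&=u_k+\mathbb E_k[\partial_k\partial_u\widetilde U]-\operatorname{cov}_k(\partial_k\Gamma,\partial_u\widetilde U)\\
&=u_k+\mathbb E_k[\partial_k^2\widetilde U]+\widetilde O(\epsilon^5).
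\end{aligned}$$

The last step uses the conditional Poincaré inequality and the Hessian bounds.

To remove the truncation in $\psi$, note that $\mathbb E\nabla V=0$, (5) and $|\psi'(x)|\lesssim|x|\log n$ imply

$$\max_i|\mathbb Ez_i|\le o(1)\big(1+\max_i|\mathbb Ez_i|\big).$$

The differences $z_i-z_j$ thus have bounded fourth moments. Consequently,

$$\psi''(z_i-z_j)=6(z_i-z_j)+O_2(1/\log n).$$

Introduce the trilinear form

$$\mathcal T(a,a',a'')=6\sum_{i<j}t_{ij}(a_i-a_j)(a'_i-a'_j)(a''_i-a''_j).$$

By (5), it has norm $O(\epsilon^3)$, and $\sum_{i<j}|t_{ij}|(h_{k,i}-h_{k,j})^2\lesssim\epsilon^3$. Minkowski's inequality gives $\partial_k^2\widetilde U=\mathcal T(h_k,h_k,H'w)+o_2(\epsilon^3)$. By (17),

$$v_k=\text{const}+\sum_{i<k}\mathcal T(h_k,h_k,h_i)w_i+o_2(\epsilon^3).\tag{19}$$

*Anti-concentration.* Since $\|h_k+e_{k+1}\|\lesssim k^{-1/2}$, the coefficients of $w_{k-1}$ in (18) and (19) are

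$$-\widetilde B_{k,k-1}=b_{k,k+1}+o(\epsilon^2),\qquad\mathcal T(h_k,h_k,h_{k-1})=-6t_{k,k+1}+o(\epsilon^3).$$

By Lemma 1(i), $\sum_{m/2\le k<m}\omega_{k,k+1}=O(1)$. At least $m/4$ of these indices therefore satisfy $\omega_{k,k+1}\lesssim1/m$; call them $\mathcal K$. For $k\in\mathcal K$, we have $b_{k,k+1}\asymp\epsilon^2$ and $t_{k,k+1}\asymp\epsilon^3$.

Given all other coordinates, $w_{k-1}$ has a density whose negative logarithm has second derivative at most two. Such a density is bounded by $\pi^{-1/2}$. The linear parts of (18) and (19) therefore fall in any interval of length $4\eta\epsilon^2$ and $4\eta\epsilon^3$, respectively, with probability $O(\eta)$. Chebyshev's inequality controls the remainders. □
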